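\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{The Capacity of Primary-More-Capable Gaussian Cognitive Interference Channels with Finite Constellations Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the real two-user Gaussian \emph{cognitive interference channel} with one antenna per terminal, average power constraints, and finite input constellations that are part of the channel description. We prove that no algorithm can approximate its capacity region to a prescribed accuracy, even among \emph{primary-more-capable} channels. Hence this class has no single-letter capacity formula with computable cardinality bounds, in contrast to the cognitive-more-capable class. The proof shows that a certain rate pair is achievable only if the primary codeword is close to an orthogonal transform of the cognitive codeword. It then encodes the halting problem in the existence of such transforms between two constellations.
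\end{abstract}

\section{Introduction}

Interference limits the rates of links that share a band, and the capacity of even two interfering links is unknown in general. Cognitive radio seeks to reduce this loss by informing a secondary transmitter about the primary transmission. Its basic model is the \emph{cognitive interference channel} (CIC) \cite{DMT}, in which the cognitive transmitter knows the primary message in advance.

The capacity region of the CIC is known in the weak interference \cite{WVA,JV}, strong interference \cite{MYK}, and better cognitive decoding \cite{RTD1} regimes. For discrete memoryless channels, Vaezi \cite{Vaezi} brought these results under one condition: the cognitive receiver is \emph{more capable} than the primary one. The region then has a single-letter form, and superposition coding achieves it.

The opposite order defines the \emph{primary-more-capable} channel, introduced by Vaezi and Vu \cite{VV}. For broadcast channels the two orders are symmetric. For the CIC they are not. The last remark of \cite{Vaezi} notes that exchanging the users does not give a matching code, because the primary encoder does not know the cognitive message. This leaves the question of whether some other formula describes the primary-more-capable region.

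The main contribution of this paper is a negative answer for the standard scalar channel
\begin{equation}\label{model}
Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,
\end{equation}
with Gaussian noise, average power constraints, and finite input constellations. No algorithm can approximate the capacity region from the gains, the powers and the constellations, even if $b=1$ and the channel is promised to be primary-more-capable.

Uncomputability of capacity is known for channels with memory \cite{EPG}. The closest work is that of Wydaeghe \cite{Wyd}, who derived it from $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} for scalar Gaussian networks with many users or relays. That paper also surveys recent results for two-user discrete memoryless interference channels. To our knowledge, no such result was known for a two-user single-antenna Gaussian channel. Here there is no transition table to design, and there are no extra users or antennas. The computation has to be stored in two finite sets of real numbers.

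The proof has two parts. First, we identify a rate pair that is achievable if a symmetric orthogonal matrix maps words over one alphabet to words over another. The pair is achievable only if some orthogonal matrix nearly does so. The converse uses a continuum of auxiliary receivers, in the spirit of \cite{GN}, and reverses Goblick's observation \cite{Goblick} that uncoded Gaussian transmission is optimal at all noise levels at once. Second, we encode the halting problem in the existence of these matrices. Our starting point is the theorem of Bowen, Chapman and Vidick \cite{BCV}, which is also cited in recent work on quantum capacity \cite{Qcap}. The idea of forcing linear structure across a block of channel uses appears, for subspaces, in \cite{Wyd}.

Section~\ref{sec:pre} contains the model and some tools. Section~\ref{sec:main} gives the outer bound, the achievable rate pair, and the main theorem. Section~\ref{sec:comp} compares the result with earlier ones, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

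\section{Preliminaries and Definitions}\label{sec:pre}

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. The letter $Z$, with any decoration, denotes standard Gaussian noise independent of everything else.

\subsection{Gaussian CIC with Finite Constellations}

The messages $M_1$ and $M_2$ are independent and uniform, with rates $R_1$ and $R_2$. The primary encoder sends $X_1^n(M_1)\in\cX_1^n$ and the cognitive encoder sends $X_2^n(M_1,M_2)\in\cX_2^n$ over the channel \eqref{model}, subject to $\E|X_k^n|^2\le nP_k$. Receiver $k$ decodes $M_k$ from $Y_k^n$. The capacity region $\cC$ is the closure of the set of rate pairs achievable with vanishing average error probability.

We take $a,b,P_1,P_2$ rational and $\cX_1,\cX_2$ finite sets of rationals, so that a channel has a finite description.

\subsection{More Capable Channels}

\begin{defn}[\cite{VV,Vaezi}]
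The channel is \emph{primary-more-capable} if
\[
I(X_1,X_2;Y_1)\ge I(X_1,X_2;Y_2)
\]
for every distribution on $\cX_1\times\cX_2$. It is \emph{cognitive-more-capable} if the reverse inequality holds for every such distribution.
\end{defn}

\subsection{Orthogonal Maps Between Alphabets}

\begin{defn}
A \emph{source law} is a distribution $\nu$ with finitely many rational atoms in $[-9/5,9/5]$, rational probabilities, and first five moments $0,1,0,3,0$. Its support is denoted by $\cA$. For a finite set $\cS\subset\mathbb Q$, the \emph{defect} is
\[
\delta(\nu,\cS)=\inf_{n\ge1}\ \inf_{Q}\ \frac1n\sum_{i=1}^n\E\,\dist\big((Q\tilde A)_i,\cS\big)^2,\qquad \tilde A\sim\nu^n,
\]
where $Q$ ranges over the real orthogonal $n\times n$ matrices.
\end{defn}

A source law behaves like the standard Gaussian law in the following sense.

\begin{lem}\label{lem:mgf}
There are absolute constants $C,\lambda_0>0$ such that, if $A$ has a source law, $\theta\in\mathbb R$ and $0\le\lambda\le\lambda_0$, then
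\begin{equation}\label{mgf}
\log\E\, e^{\theta A-\lambda A^2/2}\le\frac{\theta^2}{2(1+\lambda)}-\frac12\log(1+\lambda)+C\lambda^3 .
\end{equation}
In particular, $\E\, e^{\theta A}\le e^{\theta^2/2}$.
\end{lem}

\begin{proof}
See Section~\ref{app:mgf}.
\end{proof}

\subsection{Two Derivative Identities}

Let $U,X,X'$ be finite-valued, with $X$ and $X'$ vectors. If $Y=G(u)X+Z$ for a smooth matrix function $G$, the gradient formula of \cite{PV}, applied to $I(U;Y)=I(X;Y)-I(X;Y|U)$, gives
\begin{equation}\label{grad}
\frac{d}{du}I(U;Y)=\E\langle G'(u)\xi,G(u)\xi\rangle,\qquad \xi=\E[X|U,Y]-\E[X|Y].
\end{equation}
The map $X\mapsto\xi$ is an orthogonal projection in $L^2$. Suppose that $X,X'\in[-1,1]^n$ differ by at most $\epsilon$ in each coordinate. Linear interpolation between them and \eqref{grad} then give
\begin{equation}\label{cont}
|I(U;X+Z)-I(U;X'+Z)|\le n\epsilon .
\end{equation}

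Next let $F_s=(F,\sqrt sX+Z)$, where $F$ is any side information. Then
\begin{equation}\label{immse}
\frac d{ds}I(X;F_s)=\frac12\E\,|X-\E[X|F_s]|^2,\qquad
\frac d{ds}\E\,\big|\E[X'|F_s]\big|^2=\E\,\|\Cov(X',X|F_s)\|^2 .
\end{equation}
The first identity is the I-MMSE relation \cite{GSV}. The second is It\^o's isometry for the filtering equation $d\,\E[X'|F_s]=\Cov(X',X|F_s)\,dB_s$, where $B$ is the innovations process \cite[Ch.~8]{LS}.

\section{Main Results}\label{sec:main}

We first attach a channel and a rate pair to each pair $(\nu,\cS)$. We then give a necessary condition and a sufficient condition for this rate pair to be achievable.

\subsection{The Test Channel}

Let $\nu$ be a source law, and let $\cS\subset\mathbb Q$ be finite and meet $[-1,1]$. Write $\nu$ as the uniform law on a list $\alpha_1,\dots,\alpha_m$, with repetitions allowed. Let $\sigma=N^{-2}$ for an integer $N\ge4$, and put $r=\sigma^2$. Choose distinct rationals $\alpha_k'$ with $|\alpha_k'-\alpha_k|\le\sigma^9$, and set
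\[
\cX_1=\sqrt\sigma\,\cS,\qquad \cX_2=\{r\sqrt\sigma\,\alpha_k':1\le k\le m\},\qquad
P_1=\sigma,\qquad P_2=\frac1m\sum_{x\in\cX_2}x^2 .
\]
We require $N$ to be large enough that both constellations lie in $[-1/8,1/8]$.

Take $b=1$. Choose an integer $a$ so large that rounding $Y_1/a$ to the nearest point of $\cX_2$ recovers $X_2$ with error probability at most $p$ for every input pair. Here $p\le1/8$ and $h(p)+p\log m\le\sigma^9$, where $h$ is the binary entropy.

Call this channel $W(\nu,\cS,\sigma)$. Its \emph{target} is a rational pair $R^*$ with
\begin{equation}\label{target}
\log m-\sigma^4\le R_1^*\le\log m-\sigma^9,\qquad R_2^*=\sigma^6(1-2\sigma).
\end{equation}
All these choices can be made by an algorithm.

\begin{lem}\label{lem:mc}
The test channel is primary-more-capable.
\end{lem}

\begin{proof}
For $k=1,2$ we have $I(X_1,X_2;Y_k)=I(X_2;Y_k)+I(X_1;X_1+Z|X_2)$. It therefore suffices to compare the first terms. Let $x^*$ be a most likely value of $X_2$, with probability $p^*$.

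The set $\cX_1+\cX_2$ has diameter at most $1/2$. By convexity of divergence,
\[
I(X_2;Y_2)\le\sum_xP(x)D(P_{Y_2|X_2=x}\|P_{Y_2|X_2=x^*})\le(1-p^*)/8 .
\]
Let $\hat X_2$ be the estimate obtained by rounding. For $x\ne x^*$, the event $\{\hat X_2=x\}$ has probability at least $7/8$ given $X_2=x$, and at most $5/8$ overall. Pinsker's inequality gives $I(X_2;Y_1)\ge I(X_2;\hat X_2)\ge(1-p^*)/8$.
\end{proof}

\subsection{A New Outer Bound}

\begin{thm}\label{thm:outer}
There is an absolute constant $C$ such that, if the target lies in the capacity region of $W(\nu,\cS,\sigma)$, then $\delta(\nu,\cS)\le C\sigma^{1/8}$.
\end{thm}

\begin{proof}
See Section~\ref{app:outer}.
\end{proof}

The idea is as follows. The primary rate forces the cognitive codeword to be nearly i.i.d. The cognitive rate forces the primary codeword to describe it almost as well as the power permits, over a range of noise levels. We show that only a nearly orthogonal linear map can do this.

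\subsection{An Achievable Rate Pair}

\begin{thm}\label{thm:inner}
Suppose that some symmetric orthogonal matrix $V$, of any size $d$, maps $\cA^d$ into $\cS^d$. Then the target lies in the capacity region of every test channel $W(\nu,\cS,\sigma)$.
\end{thm}

\begin{proof}
The cognitive message will select a matching between blocks of the primary message. Decoding it is an instance of database alignment \cite{CMK}.

\emph{Signals.} Divide $n=2Kd$ channel uses into blocks $(k,1)$ and $(k,2)$, $1\le k\le K$, each of length $d$. Let $B$ be uniform on $\{1,\dots,m\}^n$, with blocks $B_{k,j}$, and let $A_{k,j}$ be the corresponding vectors of values $\alpha$. Let $\pi$ be an independent uniform permutation of $\{1,\dots,K\}$.

The primary encoder sends $\sqrt\sigma\,VA_{k,j}$ in block $(k,j)$. The cognitive encoder sends the points of $\cX_2$ indexed by $B_{\pi(k),2}$ in block $(k,1)$, and those indexed by $B_{k,1}$ in block $(\pi(k),2)$. The average powers are $P_1$ and $P_2$.

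\emph{Information about $\pi$.} Replace $\alpha'$ by $\alpha$. By \eqref{cont}, this changes $I(\pi;Y_2^n)$ by at most $n\sigma^{11}$. Given $\pi$, the outputs in blocks $(k,1)$ and $(\pi(k),2)$ then form $K$ independent copies of
\[
Y'=\sqrt\sigma(VA'+rA'')+Z',\qquad Y''=\sqrt\sigma(VA''+rA')+Z'',
\]
where $A'$ and $A''$ are independent with law $\nu^d$. Put
\[
v=1+\sigma+\sigma r^2,\qquad \beta=2r\sigma/v,\qquad f(y',y'')=(\beta/v)\langle y',Vy''\rangle .
\]
Symmetry of $V$ gives $\E\, Y'Y''^{\mathsf T}=2r\sigma V$, so $\E f(Y',Y'')=d\beta^2$. Also $c=\E\, e^{f(Y',Y'')}$ is finite.

By Lemma~\ref{lem:mgf}, both $Y'$ and $Y''$ satisfy $\E\, e^{\langle w,Y\rangle}\le e^{v|w|^2/2}$ for all $w$. If $\tilde Y''$ is a copy of $Y''$ independent of $Y'$, then
\[
\E\, e^{f(Y',\tilde Y'')}\le\E\, e^{\beta^2|Y'|^2/(2v)}
=\E\, e^{\beta\langle Z,Y'\rangle/\sqrt v}\le\E\, e^{\beta^2|Z|^2/2}=(1-\beta^2)^{-d/2}.
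\]
Bound $H(\pi(k)|Y_2^n)$ by the cross-entropy of the guess that gives $l$ a probability proportional to $e^{f}$, evaluated at the outputs of blocks $(k,1)$ and $(l,2)$. This is the contrastive bound of \cite{Poole}. Jensen's inequality yields
\[
H(\pi(k)|Y_2^n)\le\log\big(c+K(1-\beta^2)^{-d/2}\big)-d\beta^2 .
\]
Since $\log K!\ge K\log K-K$ and $\log(1-\beta^2)\ge-\beta^2-\beta^4$,
\[
\liminf_{K\to\infty}\frac1nI(\pi;Y_2^n)\ge\frac{\beta^2-\beta^4}4-\frac1{2d}.
\]
For $\sigma\le1/16$ we have $(\beta^2-\beta^4)/4\ge\sigma^6(1-2\sigma+2\sigma^2)$. Direct sums of $V$ make $d$ as large as we wish. For the actual channel we can thus arrange that $I(\pi;Y_2^n)\ge n(R_2^*+\sigma^8)$.

\emph{The primary receiver.} Fano's inequality gives $H(X_2^n|Y_1^n)\le n\sigma^9$. The vector $Y_1^n-(a-1)X_2^n$ has the same joint law with $\pi$ as $Y_2^n$ has. Given $\pi$, the word $X_2^n$ is a bijective function of $B$. Therefore
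\[
I(\pi;Y_1^n)\ge I(\pi;Y_2^n)-n\sigma^9>nR_2^*,\qquad
I(B;Y_1^n|\pi)\ge n(\log m-\sigma^9)\ge nR_1^* .
\]

\emph{Coding.} Treat $B$ and $\pi$ as letters, and use independent random codes for $M_1$ and $M_2$ over these letters. Both receivers decode $M_2$, and receiver 1 then decodes $M_1$. The displayed bounds show that rates arbitrarily close to $R^*$ are achievable \cite{EK}. Neither input has constant modulus, since the entries of $VA'$ have variance $1$ and fourth moment $3$. So an arbitrarily small fraction of channel uses spent on least-energy symbols ensures the power constraints.
\end{proof}

\subsection{The Capacity of the Primary-More-Capable Channel}

The conditions in Theorems~\ref{thm:outer} and~\ref{thm:inner} are rich enough to express halting.

\begin{thm}\label{thm:halt}
From a Turing machine one can compute a source law $\nu$ and a finite set $\cS\subset\mathbb Q$ meeting $[-1,1]$, with the following properties.
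\begin{enumerate}
\item If the machine halts, then some symmetric orthogonal matrix maps $\cA^d$ into $\cS^d$, for some $d$.
\item If the machine does not halt, then $\delta(\nu,\cS)>0$.
\end{enumerate}
\end{thm}

\begin{proof}
See Section~\ref{app:halt}.
\end{proof}

We can now prove the main theorem. Let $\mathcal F$ be the class of primary-more-capable channels \eqref{model} with $b=1$, integer $a$, finite rational constellations, and rational power limits. An algorithm below need only be correct on channels in $\mathcal F$.

\begin{thm}\label{thm:main}
No algorithm can do either of the following.
\begin{enumerate}
\item Given a channel in $\mathcal F$ and a rational rate pair, halt exactly when the pair lies outside the capacity region.
\item Given a channel in $\mathcal F$ and a rational $\epsilon>0$, output a finite set of rational points within Hausdorff distance $\epsilon$ of the capacity region.
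\end{enumerate}
\end{thm}

\begin{proof}
Suppose that an algorithm performs the first task. Given a Turing machine, compute $(\nu,\cS)$ by Theorem~\ref{thm:halt}. Run the algorithm in parallel on the channels $W(\nu,\cS,N^{-2})$ and their targets, for all permitted $N$. These channels belong to $\mathcal F$ by Lemma~\ref{lem:mc}.

If the machine halts, Theorem~\ref{thm:inner} shows that none of the runs stops. If it does not halt, Theorem~\ref{thm:outer} shows that the run stops for every large $N$. Running the machine itself alongside these runs decides the halting problem, which is impossible.

An algorithm for the second task would perform the first. Indeed, the region is closed, so it suffices to decrease $\epsilon$ until the given pair is at distance more than $\epsilon$ from the output set.
\end{proof}

\section{Comparison and Classification}\label{sec:comp}

Table~\ref{tab} places Theorem~\ref{thm:main} among the known results. In the first row, the region is the union over $p(u,x_1,x_2)$ of the pairs satisfying
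\begin{equation}\label{four}
\begin{gathered}
R_1\le I(U,X_1;Y_1),\qquad R_2\le I(X_2;Y_2|X_1),\qquad R_1+R_2\le I(X_1,X_2;Y_2),\\
R_1+R_2\le I(U,X_1;Y_1)+I(X_2;Y_2|U,X_1).
\end{gathered}
\end{equation}
We quote it in the later form given in \cite[Table~1]{Survey}.

\begin{table}[h]
\caption{Existing and new results for the two-user CIC}\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Channel & Condition & Capacity region & Reference\\
\hline\hline
discrete memoryless & cognitive-more-capable & single-letter, see \eqref{four} & \cite{Vaezi,Survey}\\
scalar Gaussian, real inputs & $|a|\le1$ & closed form & \cite{WVA,JV}\\
scalar Gaussian, real inputs & none & known within half a bit & \cite{RTD2}\\
scalar Gaussian, finite constellations & primary-more-capable & not computable & Theorem~\ref{thm:main}\\
\hline
\end{tabular}
\end{table}

The next corollary says which kinds of answer are excluded.

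\begin{cor}\label{cor}
The capacity regions of the channels in $\mathcal F$ admit neither of the following descriptions.
\begin{enumerate}
\item A formula, computable from the channel, stating that $R\in\cC$ if and only if some distribution on a specified finite set satisfies finitely many non-strict inequalities between computable continuous functions of $R$ and that distribution.
\item A sequence of outer bounds, computable from the channel to any accuracy, whose intersection is $\cC$.
\end{enumerate}
\end{cor}

\begin{proof}
In the first case, if $R\notin\cC$, compactness lets us verify on a fine enough grid that every distribution violates some inequality. In the second case, we search for a bound at positive distance from $R$. Either procedure contradicts part 1 of Theorem~\ref{thm:main}.
\end{proof}

Part 1 covers single-letter formulas such as \eqref{four}, with any number of auxiliary variables of computably bounded cardinality. It also covers their $k$-letter extensions whenever $k$ is computable from the channel. Thus the asymmetry observed in \cite{Vaezi} cannot be removed by a better choice of such auxiliary variables.

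\begin{rem}
The difficulty lies in the trade-off between the users. The sum capacity of a primary-more-capable channel is the maximum of $I(X_1,X_2;Y_1)$ under the power constraints. The converse is the sum-rate bound of \cite{VV}, and achievability follows by sending only $M_1$.
\end{rem}

\begin{rem}
Theorem~\ref{thm:main} concerns one algorithm for a whole class. The gain $a$ and the sizes of the constellations are unbounded in this class, and the rate gaps in the proof are very small. We do not exhibit a single channel with a noncomputable region. Nor do we settle the channel with unrestricted real inputs, or the non-cognitive two-user scalar channel left open in \cite{Wyd}. Formulas with auxiliary variables of unbounded size, such as those of \cite{Li}, are not excluded.
\end{rem}

\section{Conclusions}\label{sec:conc}

The two more capable orders of the CIC behave very differently. When the cognitive receiver is more capable, superposition coding gives a single-letter region. When the primary receiver is more capable, the region is not computable, already for real single-antenna Gaussian channels with finite constellations and power constraints. The cause is that the cognitive encoder can place a transformed copy of the primary signal in other channel uses. Whether this can be done without loss depends on orthogonal matrices of unbounded size.

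\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mgf}}\label{app:mgf}

Put $c=9/5$. Then $|\E A^k|\le3c^{k-4}$ for $k\ge4$. For $x\ge0$ and odd $k\ge7$, the arithmetic--geometric mean inequality gives
\[
\frac{x^k}{k!}\le\frac12\,\frac{x^{k-1}}{(k-1)!}+\frac47\,\frac{x^{k+1}}{(k+1)!}.
\]
Apply this with $x=c|\theta|$. We find that $\E\, e^{\theta A}$ is bounded by an even power series that agrees with $e^{\theta^2/2}$ through order five. Its coefficient of $\theta^6/6!$ is $4.5c^2=14.58<15$. For $j\ge4$, its coefficient of $\theta^{2j}/(2j)!$ is at most $6.3c^{2j-4}<(2j-1)!!$. Hence
\begin{equation}\label{sixth}
\E\, e^{\theta A}\le e^{\theta^2/2}-\theta^6/2000 .
\end{equation}

Suppose $|\theta|\ge1$. By \eqref{sixth} and $|A|\le c$, we have $\log\E\, e^{\theta A}\le(1-c_0)\theta^2/2$ for an absolute $c_0>0$. The right side of \eqref{mgf} is at least $(1-2\lambda)\theta^2/2$. So \eqref{mgf} holds for $\lambda\le c_0/2$.

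Suppose $|\theta|\le1$ and $\lambda\le1/2$. Expand $\E\, e^{\theta A-\lambda A^2/2}-\E\, e^{\theta Z-\lambda Z^2/2}$ in powers $\theta^j\lambda^k$. Only terms with $j+2k\ge6$ remain. By \eqref{sixth} and Young's inequality, the difference is at most
\[
-\theta^6/2000+O(\lambda\theta^4+\lambda^2\theta^2+\lambda^3)\le O(\lambda^3).
\]
The Gaussian expectation equals $(1+\lambda)^{-1/2}e^{\theta^2/(2(1+\lambda))}\ge1/2$. Taking logarithms proves \eqref{mgf}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}

All implied constants are absolute. Since $\cS$ meets $[-1,1]$, the defect is at most $2$, so we may assume that $\sigma$ is small.

\emph{Step 1: Consequences of reliable decoding.} Take a code of length $n$ with rates sufficiently close to $R^*$ and sufficiently small error probability. Put $U=M_2$ and $S=X_1^n/\sqrt\sigma\in\cS^n$. Define $A\in\cA^n$ by $A_i=\alpha_k$ when $X_{2,i}=r\sqrt\sigma\,\alpha_k'$. Then $S$ is independent of $U$, and
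\begin{equation}\label{power}
\E|S|^2\le n,\qquad \E|A|^2\le n(1+\sigma^3).
\end{equation}
Write $S_s=\sqrt sS+Z'$ and $A_t=\sqrt tA+Z''$. We have
\[
I(M_1;Y_1^n|U)\le H(X_2^n|U)+I(S;S_\sigma|A,U).
\]
Data processing gives $D(P_{A|U}\|\nu^n|P_U)\le n\log m-H(X_2^n|U)$. Together with Fano's inequality and \eqref{cont}, these yield
\begin{align}
D(P_{A|U}\|\nu^n|P_U)&\le I(S;S_\sigma|A,U)+n\sigma^3,\label{fano1}\\
I\big(U;\sqrt\sigma(S+rA)+Z\big)&\ge n\sigma^6(1-2\sigma-\sigma^2).\label{fano2}
\end{align}

\emph{Step 2: How well $A$ can be estimated.} Let $F_{s,t}=(U,S_s,A_t)$, and define
\[
q(s,t)=\frac1n\E\,\big|\E[A|F_{s,t}]\big|^2,\qquad e(s,t)=\frac1n\E\,\big|S-\E[S|F_{s,t}]\big|^2,
\]
\[
\Delta(s)=\log(1+s)-\frac2nI(S;S_s|U).
\]
Linear estimation gives $e(s,t)\le1/(1+s)$. By \eqref{immse}, $\Delta$ is nonnegative and nondecreasing, and $q$ is nondecreasing in each variable.

Let $\sigma\le s\le2$ and $0\le t\le1$. The chain rule gives
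\[
\E\, D(P_{A|F_{s,t}}\|\nu^n)=D(P_{A|U}\|\nu^n|P_U)+I(A;S_s|U)+I(A;A_t|U,S_s).
\]
The last term is at most $nt(1+\sigma^3)/2$. Use \eqref{fano1}, the bound $I(S;S_\sigma|A,U)\le I(S;S_s|A,U)$, and the identity $I(S;S_s|A,U)+I(A;S_s|U)=I(S;S_s|U)$. We obtain
\begin{equation}\label{budget}
\frac2n\E\, D(P_{A|F_{s,t}}\|\nu^n)\le\log(1+s)-\Delta(s)+t+3\sigma^3 .
\end{equation}

For a lower bound, apply the variational formula for divergence to the function
\[
x\mapsto(1+\lambda)\langle\E[A|F_{s,t}],x\rangle-\lambda|x|^2/2 .
\]
By Lemma~\ref{lem:mgf} and \eqref{power}, the left side of \eqref{budget} is at least
\[
(1+\lambda)q(s,t)-\lambda(1+\sigma^3)+\log(1+\lambda)-2C\lambda^3 .
\]
Choosing $\lambda=s$ gives
\begin{equation}\label{qbound}
q(s,t)\le\frac{s+t-\Delta(s)}{1+s}+O(s^3),\qquad \sigma\le s\le2,\quad 0\le t\le1 .
\end{equation}
For $s>\lambda_0$ this bound holds simply because all its terms are bounded.

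\emph{Step 3: A path of auxiliary receivers.} For $\sigma\le s\le1$, let
\[
T_s=\sqrt s\,\big(S+w(s)A\big)+Z,\qquad w(s)=r\,\frac{s^{-2}-1}{\sigma^{-2}-1}.
\]
Then $T_\sigma$ is the output in \eqref{fano2}. Also $I(U;T_1)=0$, because $w(1)=0$ and $S$ is independent of $U$.

Let $\xi_A=\E[A|U,T_s]-\E[A|T_s]$, and define $\xi$ in the same way for $S+w(s)A$. By \eqref{grad},
\[
\frac d{ds}I(U;T_s)=\frac12\E|\xi|^2+sw'(s)\,\E\langle\xi,\xi_A\rangle\ge-\frac12s^2w'(s)^2\,\E|\xi_A|^2 .
\]
We can simulate $T_s$ from $S_{(1+r)s}$, $A_{2rs}$ and independent noise, since
\[
\frac1{1+r}+\frac{w(s)^2}{2r}\le\frac1{1+r}+\frac r2\le1 .
\]
Hence $\E|\xi_A|^2\le n\tilde q(s)$, where $\tilde q(s)=q((1+r)s,2rs)$. Integration gives
\begin{equation}\label{path}
\frac1nI(U;T_\sigma)\le\frac{2r^2\sigma^4}{(1-\sigma^2)^2}\int_\sigma^1\frac{\tilde q(s)}{s^4}\,ds .
\end{equation}

Since $r=\sigma^2\le s^2$, the bound \eqref{qbound} provides a constant $C_1$ such that
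\[
\gamma(s):=s-s^2+C_1s^3-\tilde q(s)\ge\Delta(s)/3\ge0 .
\]
Moreover,
\[
2\sigma^4\int_\sigma^1\frac{s-s^2+C_1s^3}{s^4}\,ds=\sigma^2(1-2\sigma)+O\big(\sigma^4\log(1/\sigma)\big).
\]
Comparing \eqref{fano2} with \eqref{path} shows that $\int_\sigma^1s^{-4}\gamma(s)\,ds=O(\log(1/\sigma))$. Thus $\int_\sigma^{3\sigma}\gamma(s)\,ds=O(\sigma^4\log(1/\sigma))$.

Put $t_0=4\sigma^3$. Monotonicity of $\Delta$ and $q$ now gives
\begin{equation}\label{tight}
\Delta(2\sigma)=O\big(\sigma^3\log(1/\sigma)\big),\qquad
\int_\sigma^{2\sigma}q(s,t)\,ds\ge\frac32\sigma^2-O(\sigma^3)\quad(t_0\le t\le\sigma).
\end{equation}
In the second bound we replaced $(1+r)s$ by $s$. This costs $O(r\sigma^2)$, because $q=O(\sigma)$ in this range.

\emph{Step 4: Conditional covariances.} Let $\tau=\sigma^{3/2}$. Independently of everything else, choose $t$ uniform on $[t_0,t_0+\tau]$ and $s$ with density $2(2\sigma-s)/\sigma^2$ on $[\sigma,2\sigma]$. From now on, $\E$ includes these choices. For smooth $f$,
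\begin{equation}\label{parts}
\E f'(s)=\frac2{\sigma^2}\int_\sigma^{2\sigma}\big(f(u)-f(\sigma)\big)\,du .
\end{equation}
Given $(s,t,F_{s,t})$, let $K_S$ and $K_A$ be the covariance matrices of $S$ and $A$, and let $K_{SA}$ be their cross-covariance. We claim that
\begin{equation}\label{cov}
\frac1n\E\|K_{SA}\|^2\ge1-O(\sqrt\sigma),\qquad
\frac1n\E\|K_A-I\|^2+\frac1n\E\|K_S-I\|^2=O(\sqrt\sigma).
\end{equation}

By \eqref{immse}, $\frac1n\E\|K_{SA}\|^2=\E\,\partial_sq$. The first claim follows from \eqref{parts}, \eqref{tight} and the bound $q(\sigma,t)\le\sigma+O(\tau)$ from \eqref{qbound}.

Next consider $K_A$. On $[\sigma,2\sigma]$ we have $s-q(s,t_0)\ge-O(\sigma^3)$ by \eqref{qbound}, and the integral of this function is at most $O(\sigma^3)$ by \eqref{tight}. The density of $s$ is at most $2/\sigma$, so $\E[s-q(s,t_0)]\le O(\sigma^2)$. Therefore
\[
\frac1n\E\|K_A\|^2=\E\,\partial_tq=\frac{\E[q(s,t_0+\tau)-q(s,t_0)]}\tau\le\frac{\tau+O(\sigma^2)}\tau=1+O(\sqrt\sigma).
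\]
By \eqref{budget} and convexity, the average marginal of $A$ is within divergence $O(\sigma)$ of $\nu$. Pinsker's inequality gives $\E|A|^2\ge n(1-O(\sqrt\sigma))$. Since $q=O(\sigma)$, we get $\E\tr K_A\ge n(1-O(\sqrt\sigma))$. Expanding $\|K_A-I\|^2$ proves the claim for $K_A$.

Finally consider $K_S$. For each fixed $t$, we have $I(S;S_{2\sigma}|U,A_t)=I(S;S_{2\sigma}|U)-I(S_{2\sigma};A_t|U)$. By \eqref{immse},
\[
\frac2nI(S_{2\sigma};A_t|U)=\int_0^t\big(q(2\sigma,u)-q(0,u)\big)\,du=O(\sigma^{5/2}).
\]
Together with \eqref{tight}, this gives
\[
\int_0^{2\sigma}\Big(\frac1{1+u}-e(u,t)\Big)\,du=O(\sigma^{5/2}),
\]
where the integrand is nonnegative. It follows that $\frac1n\E\tr K_S=\E\, e(s,t)\ge1-O(\sigma)$. By \eqref{immse} and \eqref{parts},
\[
\frac1n\E\|K_S\|^2=-\E\,\partial_se\le\frac2{\sigma^2}\Big(\frac\sigma{1+\sigma}-\log\frac{1+2\sigma}{1+\sigma}+O(\sigma^{5/2})\Big)=1+O(\sqrt\sigma).
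\]
This completes the proof of \eqref{cov}.

\emph{Step 5: The orthogonal matrix.} The joint covariance of $(S,A)$ is positive semidefinite. Hence $K_{SA}=K_S^{1/2}\Theta K_A^{1/2}$ for some $\Theta$ of operator norm at most one. Write
\[
K_{SA}-\Theta=(K_S^{1/2}-I)\,\Theta K_A^{1/2}+\Theta\,(K_A^{1/2}-I).
\]
H\"older's inequality for Schatten $4$-norms and the bound $(\sqrt x-1)^2\le|x-1|$ give
\[
\|K_{SA}-\Theta\|^2\le2\|K_S-I\|\,\|K_A\|+2\|K_A-I\|^2 .
\]
By \eqref{cov}, the right side has mean $O(n\sigma^{1/4})$. Thus $\E\|\Theta\|^2\ge n(1-O(\sigma^{1/8}))$.

Let $Q$ be an orthogonal factor in the polar decomposition of $\Theta$. The singular values of $\Theta$ are at most one, so $\tr(Q^{\mathsf T}\Theta)\ge\|\Theta\|^2$. Consequently
\[
\E\big[\tr K_S+\tr K_A-2\tr(Q^{\mathsf T}K_{SA})\big]=O(n\sigma^{1/8}).
\]
The expression in brackets is the trace of the conditional covariance of $S-QA$. The conditional means of $S$ and $A$ have mean squared norm $O(n\sigma)$. Hence $\E|S-QA|^2=O(n\sigma^{1/8})$.

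Marton's transportation inequality \cite{Marton} couples any law $P$ on $\cA^n$ with $\nu^n$ so that the expected number of differing coordinates is at most $\sqrt{nD(P\|\nu^n)/2}$. Apply it to each conditional law of $A$. By \eqref{budget}, we obtain $\tilde A$ with conditional law $\nu^n$ and $\E|A-\tilde A|^2=O(n\sqrt\sigma)$.

For each value of the conditioning variables, $Q$ is a fixed orthogonal matrix and $S\in\cS^n$. Therefore
\[
n\,\delta(\nu,\cS)\le\E|S-Q\tilde A|^2=O(n\sigma^{1/8}).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:halt}}\label{app:halt}

We pass from a Turing machine to conditions on permutations, then to conditions on the rows of an orthogonal matrix, and finally to an alphabet.

\emph{Step 1: Permutations.} We use the following consequence of \cite[Theorems~1.1 and~2.31]{BCV}. From a Turing machine one can compute a \emph{game}. It consists of a finite set of questions, an answer set $\mathbb F_2^{\Lambda(x)}$ for each question $x$, a rational distribution $\mu$ on pairs of questions, and a set $L_{xy}$ of losing answer pairs for each $(x,y)$.

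A \emph{strategy} is a family of projective measurements $(P^x_\alpha)_\alpha$ on one finite-dimensional Hilbert space. Its \emph{loss} is the normalized trace of
\[
L=\sum_{x,y}\mu(x,y)\sum_{(\alpha,\beta)\in L_{xy}}P^x_\alpha P^y_\beta .
\]
If the machine does not halt, every strategy has loss at least $1/2$. If it halts, there is a strategy of loss zero of the following form.

Let $\Gamma_x=\{e,J\}\times\mathbb F_2^{\Lambda(x)}$, where $e$ is the identity and $J^2=e$. Let $G$ be the union of these groups, with their copies of $\{e,J\}$ identified. There are a finite set $\Omega$ and permutations $\rho(g)$ of $\Omega$, $g\in G$, such that $\rho$ is a homomorphism on each $\Gamma_x$ and $\rho(J)$ has no fixed point. The strategy acts on the range of $P_-=(I-\rho(J))/2$ by
\begin{equation}\label{pvm}
P^x_\alpha=P_-\,2^{-\Lambda(x)}\sum_{g\in\mathbb F_2^{\Lambda(x)}}(-1)^{\alpha\cdot g}\rho(g).
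\end{equation}
This completes the statement that we quote.

Expand $P_--2L$ using \eqref{pvm}. It has the form $\sum_{g,h\in G}\psi_{gh}\,\rho(g)\rho(h)$, with computable rational coefficients $\psi_{gh}$. Call $g,h$ \emph{compatible} if they lie in a common $\Gamma_x$. For arbitrary permutations $\rho(g)$ of a finite set, call a point $i$ \emph{valid} if
\begin{equation}\label{valid}
\rho(h)\rho(g)i=\rho(hg)i\ \text{ for all compatible }g,h,\qquad
\sum_{g,h}\psi_{gh}\,1\{\rho(g)i=\rho(h)i\}=\tfrac12 .
\end{equation}
Such local conditions are instances of the subgroup tests of \cite{BCLV}.

\begin{lem}\label{lem:perm}
If the machine halts, there is a family of permutations for which every point is valid. Otherwise, the fraction of valid points is bounded away from one over all families.
\end{lem}

\begin{proof}
Suppose that the machine halts. Two orthogonal projections whose product has trace zero have product zero, so $L=0$. The $i$th diagonal entry of $P_--2L=P_-$ is $1/2$. It is also the sum in \eqref{valid}, since each $\rho(g)$ is an involution.

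Suppose that the machine does not halt, but the fraction of valid points tends to one along a sequence of families. The group relations then hold up to $o(1)$ in the normalized Frobenius norm. The normalized trace of $\sum\psi_{gh}\rho(g)\rho(h)$ tends to $1/2$.

We round $\rho$ as follows. Replace $\rho(J)$ by the sign of its Hermitian part, with the sign of zero taken to be one. For each $x$, treat the generators of $\mathbb F_2^{\Lambda(x)}$ in turn. Average the current generator under conjugation by the group generated by the rounded $J$ and the generators already treated. Then take the sign of the Hermitian part.

Each step moves the matrix by $o(1)$, because it nearly commutes with that group and is nearly a Hermitian involution. The result is an exact unitary representation of each $\Gamma_x$, with a common image of $J$. Now \eqref{pvm} defines a strategy whenever $P_-\ne0$. Its loss is at least $1/2$, so $\tr(P_--2L)\le0$. This is a contradiction.
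\end{proof}

\emph{Step 2: A family of orthogonal matrices.} A \emph{configuration} consists of a finite set $\Omega$, permutations $\varphi_g$ and $\chi_g$ of $\Omega$ for $g\in G$, and a coloring $\kappa$ of $\Omega$ with $|G|^2$ available colors. Our matrices are indexed by $\Omega\times\{1,2,3\}$, and the second coordinate is called the \emph{sort}. Let $D$ be diagonal, with entry $-1$ on sort 2 and $+1$ on sorts 1 and 3.

We use two kinds of matchings.
\begin{itemize}
\item For $g\in G$ and a color $c$, the matching $(g,c)$ joins $(i,1)$ to $(\varphi_gi,2)$ whenever $\kappa(\varphi_gi)=c$.
\item For $h\in G$, the matching $h$ joins $(i,2)$ to $(\chi_hi,3)$ for every $i$.
\end{itemize}
List their adjacency matrices in a fixed order as $E_1,\dots,E_K$, and introduce a variable $z_k$ for each. Every $E_k$ anticommutes with $D$, so $E_kD$ is skew-symmetric. Therefore
\[
C_k=\big(I+\tfrac12z_kE_kD\big)\big(I-\tfrac12z_kE_kD\big)^{-1}
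\]
is orthogonal, and $DC_k^{\mathsf T}D=C_k$. It acts by a plane rotation on each edge of the matching. Define
\[
V(z)=(C_1\cdots C_K)\,D\,(C_1\cdots C_K)^{\mathsf T}=C_1\cdots C_KC_K\cdots C_1D .
\]
This matrix is symmetric and orthogonal. Omitting the terms $z_k^2$ and those of degree at least three, its Taylor expansion is
\begin{equation}\label{taylor}
V(z)=D+2\sum_kz_kE_k-2\sum_{k<l}z_kz_l\,(E_kE_l+E_lE_k)D+\cdots .
\end{equation}

The \emph{pattern} of a row is the list of its nonzero entries, as rational functions of $z$. We need the following facts, all read from \eqref{taylor}. Each monomial mentioned occurs in at most one entry of a row.
\begin{itemize}
\item Exactly one entry has a constant term. This term is $-1$ for sort 2 and $+1$ otherwise.
\item A row of sort 1 contains $2z_{g,c_g}$ for each $g$, for exactly one color $c_g$. It contains no term $z_h$. It contains $-2z_{g,c_g}z_h$ for all $g,h$.
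\item A row of sort 2 and color $c$ contains $2z_{g,c}$ and $2z_h$ for all $g,h$. It contains no other linear term and no term $z_{g,c'}z_h$.
\item A row of sort 3 contains $2z_h$ for all $h$ and no other linear term. If it contains a term $z_{g,c}z_h$, the coefficient is $-2$.
\end{itemize}

Every row of sort 2 or 3 is called \emph{admissible}. A row $(i,1)$ is admissible if
\begin{itemize}
\item[(A1)] $\chi_h\varphi_gi=\chi_e\varphi_{hg}i$ for all compatible $g,h$;
\item[(A2)] $\varphi_gi=\varphi_hi$ whenever $c_g=c_h$;
\item[(A3)] $\sum_{g,h}\psi_{gh}\,1\{c_g=c_h\}=1/2$.
\end{itemize}
Let $\mathcal P$ be the set of patterns of admissible rows of all configurations.

The set $\mathcal P$ is finite and computable. Indeed, the pattern and the admissibility of a row depend only on its neighborhood of radius $2K$ in the union of the matchings. This neighborhood has computably bounded size. It also occurs in a configuration of computably bounded size, since a partial injection of a finite set extends to a permutation.

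A \emph{placement} of a pattern $(p_1,\dots,p_\ell)$ is a vector $\sum_up_u\mathbf e_{j(u)}$, where the $\mathbf e_j$ are standard basis vectors and $j$ is any map, not necessarily injective. Only finitely many rational functions occur as an entry of a placement or as an inner product of two placements. Choose a rational point $z^*$ at which none of them takes the value $0$ or $1$ unless it does so identically. Such a point can be found by search.

\emph{Step 3: The alphabets.} Let $\ell$ be the largest length of a pattern. Fix a multiple $k$ of four with $k\ge\max(8,\ell+2)$. Let $\mathcal L$ be the finite set of linear forms
\[
\zeta\mapsto\sum_up_u(z^*)\,\zeta_{f(u)},\qquad \zeta\in\mathbb R^k,
\]
where $p\in\mathcal P$ and $f$ is any map into $\{1,\dots,k\}$. For a vector $\mathbf a$ of $k$ distinct rationals, put
\[
\cA=\{a_1,\dots,a_k\},\qquad \cS=\{L(\mathbf a):L\in\mathcal L\}.
\]
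Consider all equations in $\zeta$ of the form
\begin{equation}\label{generic}
\sum_{j=1}^{d}\frac{L_j(\zeta)}{\zeta_1-\zeta_2}\,\zeta_{f(j)}=L(\zeta),\qquad d\le|\mathcal L|,\quad L_j\in\mathcal L-\mathcal L,\quad L\in\mathcal L .
\end{equation}
There are finitely many. Call $\mathbf a$ \emph{generic} if it satisfies only those that are identities.

There is a source law whose $k$ atoms form a generic vector. To see this, take $0<x<3/10$ and put $y^2=1+2/(1-x^2)<(9/5)^2$. The symmetric law on $\{\pm x,\pm y\}$ that gives $\{\pm y\}$ probability $(1-x^2)/(y^2-x^2)$ has the required five moments. Mix $k/4$ such laws, and move the atoms slightly to generic rational positions. The equations for the moments of orders $0$ to $5$ are linear in the probabilities and have rank six. They therefore still have a positive rational solution.

We find such a law $\nu$ by search. This defines $(\nu,\cS)$. Every pattern has unit norm, so $\cS$ supports a variable with second moment one, and hence meets $[-1,1]$.

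The next lemma plays the role that the theorem of Friedgut, Kalai and Naor \cite{FKN} plays for Boolean functions.

\begin{lem}\label{lem:row}
For every $\epsilon>0$ there is $\eta>0$ with the following property. If $c\in\mathbb R^n$ is a unit vector and $\E\,\dist(\langle c,\tilde A\rangle,\cS)^2\le\eta$ for $\tilde A\sim\nu^n$, then $c$ is within distance $\epsilon$ of a placement of a pattern in $\mathcal P$, evaluated at $z^*$.
\end{lem}

\begin{proof}
Suppose not, and take counterexamples with $\eta\to0$. Order their entries by decreasing absolute value, pad with zeros, and pass to a coordinatewise limit $c$. By Lindeberg's theorem, the linear forms converge in law to
\[
\sum_jc_j\tilde A_j+\sqrt{1-|c|^2}\,Z .
\]
This limit is supported on the finite set $\cS$. Hence $|c|=1$, and the convergence to $c$ is in norm. A sum of $d$ independent nonconstant variables takes at least $d+1$ values, so $c$ has at most $|\mathcal L|$ nonzero entries. It remains to show that $c$ is a placement.

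We have $\sum_jc_ja_{f(j)}\in\cS$ for every $f$. Changing one value $f(j)$ from $1$ to $2$ gives $c_j=L_j(\mathbf a)/(a_1-a_2)$ for some $L_j\in\mathcal L-\mathcal L$. By genericity, for every $f$ an identity of the form \eqref{generic} holds.

Changing $f(j)$ from $3$ to $4$ shows that $(\zeta_3-\zeta_4)L_j(\zeta)/(\zeta_1-\zeta_2)$ is a polynomial. So $L_j(\zeta)=c_j(\zeta_1-\zeta_2)$, and the form $\sum_jc_j\zeta_{f(j)}$ belongs to $\mathcal L$ for every $f$.

Every form in $\mathcal L$ involves at most $\ell$ variables. If $c$ had more than $\ell$ nonzero entries, we could send $\ell+1$ of them to distinct indices and all others to the index $\ell+2$, a contradiction. Hence we may take $f$ injective on the support of $c$. Membership in $\mathcal L$ then says that $c$ is a placement.
\end{proof}

\emph{Step 4: The machine halts.} Take the permutations from Lemma~\ref{lem:perm}, and set $\varphi_g=\chi_g=\rho(g)$. Color $\Omega$ so that distinct points in each set $\{\rho(g)i:g\in G\}$ have distinct colors. A greedy coloring works, because each point conflicts with fewer than $|G|^2$ others.

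By \eqref{valid}, every row is admissible. Hence the symmetric orthogonal matrix $V(z^*)$ maps $\cA^{3|\Omega|}$ into $\cS^{3|\Omega|}$.

\emph{Step 5: The machine does not halt.} Suppose that $\delta(\nu,\cS)=0$. Take a sequence of orthogonal matrices $Q$, of sizes $n$, along which the expression defining the defect tends to zero. Below, $o(n)$ means a vanishing fraction along this sequence.

Fix a sufficiently small $\epsilon>0$. By Lemma~\ref{lem:row} and Markov's inequality, all but $o(n)$ rows of $Q$ are within $\epsilon$ of a placement. Call these rows \emph{good}. For each good row $i$, fix such a placement and write it as a vector $v_i(z)$ of rational functions. The row inherits a sort and colors from its pattern.

The inner products $\langle v_i(z^*),v_j(z^*)\rangle$ lie in a fixed finite set, and they are within $O(\epsilon)$ of $1\{i=j\}$. They are therefore equal to $1\{i=j\}$. By the choice of $z^*$,
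\begin{equation}\label{ident}
\langle v_i(z),v_j(z)\rangle\equiv1\{i=j\}\qquad\text{for all good }i,j .
\end{equation}
We now compare Taylor coefficients in this identity.

Let $d_i=\pm1$ be the constant term of row $i$. At $z=0$, \eqref{ident} shows that different good rows have their constant terms in different columns. Reorder the columns so that this column is $i$ for each good row $i$.

Let $p_k(i)$ be the column of $v_i$ that contains $z_k$, if there is one. For a row of sort 1, let $\omega_{gh}(i)$ be the column that contains $z_{g,c_g}z_h$. The entries in these columns are not identically zero. So their values at $z^*$, and the corresponding entries of $Q$, are bounded away from zero. Columns of $Q$ have unit norm, so each column is used in this way by a bounded number of good rows. Thus, for all but $o(n)$ good rows $i$, all the indices $p_k(i)$ and $\omega_{gh}(i)$ are themselves good.

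The coefficient of $z_k$ in \eqref{ident} gives
\[
d_j\,1\{p_k(i)=j\}+d_i\,1\{p_k(j)=i\}=0 .
\]
If $j=p_k(i)$ is good, then $p_k(j)=i$ and $d_j=-d_i$. For $k=(g,c)$, this pairs a row of sort 1 with a row of sort 2 and color $c$. For $k=h$, it pairs a row of sort 2 with a row of sort 3.

Up to $o(n)$ exceptions, we obtain bijections $\varphi_g$ from sort 1 to sort 2 and $\chi_h$ from sort 2 to sort 3. In particular, each sort has $n/3+o(n)$ rows.

Now let $i$ be a nonexceptional row of sort 1, and put $j=\omega_{gh}(i)$. The coefficient of $z_{g,c_g}z_h$ in \eqref{ident} gives
\[
-2d_j-2\theta+4\cdot1\{\varphi_gi=p_h(j)\}=0 .
\]
Here $\theta=1$ if row $j$ contains this monomial in column $i$, and $\theta=0$ otherwise. If $j$ had sort 2, then $d_j=-1$ and $\theta=0$, and the left side would be positive. So $d_j=1$, which forces $p_h(j)=\varphi_gi$. Therefore
\[
\omega_{gh}(i)=\chi_h\varphi_gi .
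\]

Condition (A1) says that $z_{g,c_g}z_h$ and $z_{hg,c_{hg}}z_e$ lie in the same entry of the pattern. Every placement preserves this. Hence $\chi_h\varphi_gi=\chi_e\varphi_{hg}i$ for all compatible $g,h$.

In the same way, (A2) gives $\varphi_gi=\varphi_hi$ when $c_g=c_h$. When $c_g\ne c_h$, these two rows have different colors and so are distinct. By (A3),
\[
\sum_{g,h}\psi_{gh}\,1\{\varphi_gi=\varphi_hi\}=\tfrac12 .
\]

Delete $o(n)$ rows so that the three sorts have equal size, and modify the maps at $o(n)$ points to make them bijections. Put $\rho(g)=\varphi_e^{-1}\varphi_g$. The relation with $g=e$ gives $\chi_h=\chi_e\varphi_h\varphi_e^{-1}$ outside $o(n)$ points. Substituting it in the general relation gives $\rho(h)\rho(g)=\rho(hg)$ outside $o(n)$ points.

Thus all but $o(n)$ points of sort 1 are valid, which contradicts Lemma~\ref{lem:perm}. Hence $\delta(\nu,\cS)>0$. \hfill$\square$

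\end{document}
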